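# Long-Step Moniqua: Accelerated Decentralized SGD with One Bit per Parameter and No Additional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Moniqua, due to Lu and De Sa, quantizes the messages of decentralized SGD without storing an auxiliary vector. Its guarantee needs bounded gradients and weakens quickly as the spectral gap $1-\rho$ shrinks. We show that a method with the same in-place update can attain the optimal rate of full-precision gossip algorithms, up to one logarithm. Long-Step Moniqua sends at most one bit per parameter per round and finds an $\epsilon$-stationary point on $n$ workers in

$$
O\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{L\Delta\,\Lambda}{\sqrt{1-\rho}\;\epsilon^2}\right)
$$

rounds, where $\Lambda$ is a single logarithmic factor. Neither bounded gradients nor uniformly bounded heterogeneity is assumed. The bound holds once the dimension exceeds a logarithmic threshold, and below that threshold it loses a squared iterated logarithm. The main ingredient is an averaging schedule that achieves the Chebyshev rate with a constant average number of bits, without momentum, replicas or error feedback.

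## 1 Introduction

In decentralized SGD, workers alternate between local gradient steps and averaging with their neighbors [2]. Three resources limit this process: rounds, bits per round, and memory. Existing methods save one of the first two by spending the third. Accelerated gossip saves rounds by storing a previous iterate [3, 4]. Difference compression saves bits by storing estimates of the transmitted models [5–9].

Moniqua [1] is an exception. A worker transmits its model modulo a small range, and the receiver resolves the ambiguity with its own model. The main theorem of [1] gives, for a constant step size $\alpha$,

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le \frac{4\Delta}{\alpha K}+\frac{2\alpha L\sigma^2}{n}+\frac{8\alpha^2L^2(\sigma^2+3\varsigma^2+dG_\infty^2)}{(1-\rho)^2}. \tag{1}
$$

Here $d$ is the dimension, $\varsigma$ bounds the heterogeneity, and $G_\infty$ bounds each coordinate of each stochastic gradient. The theorem uses $O(\log\frac{\log n}{1-\rho})$ bits per parameter. The one-bit version slows the gossip down, and its proof has $(1-\rho)^{-6}$ in place of $(1-\rho)^{-2}$.

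This paper asks: *how much speed must be given up when workers send one bit per parameter and keep no auxiliary vector?* Outside of very small dimensions, the answer is at most a logarithmic factor. Our contributions are the following.

- We show that the classical in-place Chebyshev schedule accumulates rounding noise. (Section 3)
- We construct an in-place averaging routine that halves its error bound every $O((1-\rho)^{-1/2})$ one-bit rounds. (Theorem 1)
- We replace the last term of (1) by an arbitrary $\epsilon^2$, at a communication cost logarithmic in $1/\epsilon$. The bounds $G_\infty$ and $\varsigma$ are no longer assumed, and the guarantee holds at every worker. (Theorem 2 and Corollary 1)
- We give a variant without minibatches that improves $(1-\rho)^{-2}$ in (1) to $(1-\rho)^{-1}\log^2(2nd)$, still with one bit. (Section 5)

**Intuition behind Long-Step Moniqua.** Let $W$ be the communication matrix and $A=(I-W)/2$. A gossip step of length $\gamma$ multiplies the component of the models at eigenvalue $a$ of $A$ by $1-\gamma a$. Occasional long steps accelerate averaging without momentum. Their lengths come from the doubling identity for Chebyshev polynomials, which we use in the following form.

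**Lemma 1.** *For $a\in[0,1]$ put $a_0=a$, $a_{r+1}=4a_r(1-a_r)$ and $F_r=\prod_{h<r}(1-a_h)$. Then $a_r,F_r\in[0,1]$ and $a_r=4^raF_r$. For $\gamma\ge1$ put $\gamma^\pm=2\gamma\pm2\sqrt{\gamma^2-\gamma}$. Then*

$$
1<\gamma^-\le2\le\gamma^+\le4\gamma,\qquad \gamma^-\gamma^+=4\gamma,\qquad 1-\gamma a_{r+1}=(1-\gamma^-a_r)(1-\gamma^+a_r).
$$

Thus an operation of level $r+1$ splits into a short, nonexpansive operation and a long one, both of level $r$. The long operation amplifies earlier rounding noise. However, that noise enters through $A$, so very little of it lies at small eigenvalues. The rest can be removed by a filter of about $2^{3r/4}$ steps, placed between two operations of about $2^r$ steps each. These filters are cheap enough to run at high precision while the average number of bits stays constant.

## 2 Related Work

**Table 1.** Rounds needed for $\mathbb E\|\nabla f\|^2\le\epsilon^2$. Each bound has order $L\Delta\sigma^2/(n\epsilon^4)$ plus $L\Delta$ times the network term. The Moniqua rows come from tuning the step size in the proofs of [1]. The last row assumes that $d$ exceeds a logarithmic threshold.

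| Method | Messages | Network term | Auxiliary vectors | Bounded gradients |
|---|---|---|---|---|
| Moniqua [1, Thm. 2] | $O(\log\frac{\log n}{1-\rho})$ bits per parameter | $\frac{\sqrt d\,G_\infty}{(1-\rho)\epsilon^3}$ | none | needed |
| Moniqua [1, Thm. 3] | 1 bit per parameter | $\tilde O\big(\frac{\sqrt d\,G_\infty}{(1-\rho)^3\epsilon^3}\big)$ | none | needed |
| MoTEF [8] | compressor with constant contraction | $\frac{\sigma}{(1-\rho)^{5/2}\epsilon^3}+\frac1{(1-\rho)^3\epsilon^2}$ | yes | no |
| DeTAG [3], MG-DSGD [4] | exact reals | $\tilde O\big(\frac1{\sqrt{1-\rho}\,\epsilon^2}\big)$ | yes | no |
| **This paper** | **1 bit per parameter** | $\frac{\Lambda}{\sqrt{1-\rho}\,\epsilon^2}$ | **none** | **no** |

**Optimal decentralized SGD.** Lu and De Sa [3] and Yuan et al. [4] determined the nonconvex rate up to logarithms. For every $n\ge2$ and $\rho\in[0,\cos(\pi/n)]$, there is an instance on which every zero-respecting gossip algorithm has

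$$
\mathbb E\|\nabla f\|^2=\Omega\left(\frac{\sigma\sqrt L}{\sqrt{nN}}+\frac{L}{N\sqrt{1-\rho}}\right)
$$

after $N$ rounds, with $\Delta$ treated as a constant [4]. This holds with exact messages and unlimited memory. Our outer loop, a minibatch step followed by many gossip steps, is that of MG-DSGD [4].

**Compression in decentralized SGD.** Choco-SGD [5], BEER [6], CEDAS [7] and MoTEF [8] all compress differences from stored estimates. The fastest compressed gossip that we know of is Ascent-gossip [9]. For a compressor of constant quality it takes $O((1-\rho)^{-1/2}\log\frac{2}{1-\rho})$ rounds per halving of the error. It stores both replicas and a previous iterate.

**Coding with side information.** Decoding against the receiver's own data is classical [15]. It has been applied to mean estimation [16, 17] and to asynchronous decentralized SGD [18]. Our checksum is a syndrome code in this tradition. In [1], a hash was suggested for detecting a wrong range. Geometrically shrinking quantization ranges appear in [14].

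**Acceleration by step sizes.** Chebyshev step sizes go back to Young [10], and their stable ordering to Lebedev and Finogenov [11]. Agarwal, Goel and Zhang [12] bound partial products of such orderings. Yi, Chai and Zhang [13] use time-varying gains for consensus with exact messages. The schedule called Tree below is a short-step-first ordering of this known kind. Damping large eigenvalues before a coarse operation is an idea from multigrid methods.

**What is new.** Our contribution is the placement of filters and the allocation of precision that make in-place acceleration possible with $O(1)$ bits on average. Compared with [9], this removes the factor $\log\frac2{1-\rho}$ from the cost of a halving, and removes all auxiliary vectors. Compared with [1], it gives a nearly optimal rate under weaker assumptions on the objective. We use one specific quantizer, whereas [1, 8, 9] allow general classes.

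## 3 Setting and Notation

There are $n$ workers, and the objective is $f=\frac1n\sum_i f_i$ on $\mathbb R^d$. Worker $i$ holds a model $x_i$. We write $X=[x_1,\dots,x_n]$ and $\bar x=X\mathbf 1/n$. The matrix $W$ is symmetric, doubly stochastic and supported on the network. We put

$$
\rho=\max\{|\lambda_2(W)|,|\lambda_n(W)|\}<1,\qquad \chi=(1-\rho)^{-1/2}.
$$

On $\mathbf 1^\perp$, the eigenvalues of $A=(I-W)/2$ lie in $\mathcal I=[(1-\rho)/2,\,1]$. In our results, $O(\cdot)$ hides only absolute constants.

**Rounds and memory.** In a *one-bit round*, each worker draws at most one stochastic gradient and broadcasts at most $d$ bits to its neighbors. A longer message takes several rounds, and all of them are counted. Local arithmetic is exact, as in [1]. *No additional memory* means that a worker keeps only its model, the gradient buffer of ordinary SGD, and polylogarithmic scratch space per link.

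**Quantized gossip steps.** A *step* is a pair $(\gamma,s)$ with $\gamma\ge1$ and $s>0$. To perform it, worker $i$ draws a private uniform $u_i\in[0,1)^d$ and sets

$$
z_i=\lfloor \gamma x_i/s+u_i\rfloor,\qquad x_i\leftarrow x_i+\frac s2\sum_jW_{ij}(z_j-z_i). \tag{2}
$$

This is the Moniqua update with stochastic rounding to a grid of width $s/\gamma$ and slack parameter $\gamma/2$. The slack may now exceed one. In matrix form,

$$
X\leftarrow X(I-\gamma A)-sUA, \tag{3}
$$

where $U$ holds the rounding errors. Given the past, its entries are independent and centered, have absolute value below one, and each lies in an interval of length one. Since $A\mathbf 1=0$, the mean is preserved.

**Messages.** Update (2) needs only the differences $z_j-z_i$. We send residues, as Moniqua does, together with a checksum that repairs the coordinates that wrap around.

**Lemma 2.** *For each $\nu\ge1$ there are an odd prime $p\le32^\nu$ and an integer $\beta$ such that the following holds for $\operatorname{chk}(y)=\sum_{h=1}^\nu y_h\beta^{h-1}\bmod p$. If $M\ge2$ is a power of two, then any $y\in\mathbb Z^\nu$ with $\|y\|_1\le\nu M/2$ can be recovered from $y\bmod M$ and $\operatorname{chk}(y)$.*

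Both maps are additive. A worker can therefore subtract its own message from a neighbor's and decode the difference. The cost is $\log_2M+5$ bits per coordinate.

**Failure of naive acceleration.** A *schedule* is a finite sequence of steps $\mathcal S=((\gamma_t,s_t))_t$. Its effects on the signal and on the noise are described by

$$
P_{\mathcal S}(a)=\prod_t(1-\gamma_ta),\qquad V_{\mathcal S}(a)=\sum_ts_t^2a^2\prod_{t'>t}(1-\gamma_{t'}a)^2 .
$$

Writing $\mathcal S\cdot\mathcal T$ for $\mathcal S$ followed by $\mathcal T$, we have

$$
P_{\mathcal S\cdot\mathcal T}=P_{\mathcal S}P_{\mathcal T},\qquad V_{\mathcal S\cdot\mathcal T}=P_{\mathcal T}^2V_{\mathcal S}+V_{\mathcal T}. \tag{4}
$$

Lemma 1 suggests the schedule

$$
\mathrm{Tree}(0,\gamma,s)=(\gamma,s),\qquad \mathrm{Tree}(r+1,\gamma,s)=\mathrm{Tree}(r,\gamma^-,s)\cdot\mathrm{Tree}(r,\gamma^+,s).
$$

At level $r$ it has $2^r$ steps and $P=1-\gamma a_r$.

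**Proposition 1.** *For $r\ge2$, the schedule $\mathrm{Tree}(r,\gamma,s)$ has $V(1/2)\ge2^{r-4}s^2$.*

Acceleration calls for $2^r$ of order $\chi$. The noise gain of Tree is then at least of order $\chi$, and a modulus large enough to contain such noise has order $\log\chi$ bits. The next section removes this growth.

## 4 Long-Step Moniqua

For $r\ge0$ let $q=\lceil3r/4\rceil$. Define $\mathrm{Filter}(r,s)$ to be two consecutive copies of

$$
\mathrm{Tree}(0,1,16^{-q}s)\cdot\mathrm{Tree}(1,1,16^{-q}s)\cdots\mathrm{Tree}(q-1,1,16^{-q}s).
$$

It is empty when $r=0$. Next define $\mathrm{Mix}(0,\gamma,s)=(\gamma,s)$ and

$$
\mathrm{Mix}(r+1,\gamma,s)=\mathrm{Mix}(r,\gamma^-,\hat s)\cdot\mathrm{Filter}(r,\hat s)\cdot\mathrm{Mix}(r,\gamma^+,\hat s),\qquad \hat s=\min\{s,\,2^{r/4}/\gamma\}. \tag{5}
$$

So precision is raised only inside calls whose $\gamma$ is unusually large for their level. Finally, let $R=\lceil\log_4(8\chi^2)\rceil$. Let $\mathrm{Cycle}$ be the concatenation of $\mathrm{Mix}(r,1,1)\cdot\mathrm{Filter}(r,1)$ over $r=0,\dots,R-1$. Every step of Cycle has $s\le1\le\gamma$.

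**Lemma 3.** *The schedule Cycle has the following properties.*

1. *Every prefix has $|P|\le1$ and $V\le537$ on $[0,1]$.*
2. *The whole schedule has $|P|\le1/4$ and $V\le18$ on $\mathcal I$.*
3. *$\sum_t\big(1+\log_2(\gamma_t/s_t)\big)=O(\chi)$, and $\log_2(\gamma_t/s_t)\le8R$ for every $t$.*

The first property keeps the messages decodable, the second gives contraction, and the third bounds the number of bits.

> **Algorithm 1.** $\mathrm{Average}(\theta,\zeta,m)$ on worker $i$
>
> Set $\kappa=\sqrt{2+m/d}$ and $C=\lceil\log_2(20\kappa d\theta/\zeta)\rceil$. Split the coordinates into fixed blocks with sizes between $\min\{d,m\}$ and $2m$.
>
> For $c=0,\dots,C-1$, for each step $(\gamma,s)$ of Cycle, and for each block $J$:
>
> 1. Let $\theta_c=2^{-c}\theta$, and let $M$ be the least power of two with $M\ge84\kappa\gamma/s$.
> 2. Compute $z_i$ on $J$ as in (2), for the step $(\gamma,s\theta_c)$.
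> 3. Broadcast $z_i\bmod M$ and $\operatorname{chk}(z_i)$.
> 4. Decode $z_j-z_i$ for each neighbor $j$ by Lemma 2. Use $0$ if the decoder finds no candidate.
> 5. Overwrite $x_i$ on $J$ according to (2).

**Theorem 1.** *Let $\theta\ge\zeta>0$ and let $m\ge1$ be an integer. Algorithm 1 has $T=O(\chi C)$ steps, and each worker broadcasts $O(d\chi C\log(2\kappa))$ bits in total. In particular, if $d\ge m$, it takes*

$$
O\left(\frac{\log(2d\theta/\zeta)}{\sqrt{1-\rho}}\right)
$$

*one-bit rounds. Suppose the input satisfies $\sum_i\|x_i-\bar x\|^2\le\theta^2$. Then, with probability at least $1-nd(T+1)e^{-m}$, the mean is unchanged and every output is within distance $\zeta$ of it.*

> **Algorithm 2.** Long-Step Moniqua on worker $i$
>
> For $k=0,\dots,K-1$:
>
> 1. Compute the mean $g_{k,i}$ of $b$ stochastic gradients at the current model $x_{k,i}$.
> 2. Subtract $\alpha_kg_{k,i}$ from the model.
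> 3. Run $\mathrm{Average}(\theta,\zeta,m)$. The result is $x_{k+1,i}$.

We analyze Algorithm 2 under four assumptions.

- **(A1) Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta<\infty$, where $f^*=\inf f$.
- **(A2) Spectral gap.** $W$ is as in Section 3.
- **(A3) Gradient noise.** Given the past, the stochastic gradients are independent and unbiased, and each has variance at most $\sigma^2$.
- **(A4) Initialization.** $x_{0,i}=0$ for all $i$.

Let $\varsigma_0^2$ be any upper bound on $\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$. This concerns only the initial point, so it does not restrict the objective.

To control the rare event of a decoding error, a worker reports $[x]_D$, which equals $x$ if $\|x\|\le D$ and $0$ otherwise. This rule does not affect the iterates.

**Theorem 2.** *Assume (A1)–(A4). Fix integers $K,b\ge1$, a tolerance $\epsilon>0$, and any step sizes $0<\alpha_k\le1/L$. Put $S^2=L\Delta+\sigma^2+\varsigma_0^2+\epsilon^2$ and $Q=6nKS/\epsilon$, and set*

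$$
\theta=\frac{2Q^3\epsilon}{L},\qquad \zeta=\frac{\epsilon}{4L},\qquad D=\frac{10KS^2}{L\epsilon},\qquad m=\lceil c_0\log(dQ\chi)\rceil,
$$

*where $c_0$ is a sufficiently large absolute constant. Then, for every worker $i$,*

$$
\sum_{k<K}\alpha_k\,\mathbb E\big\|\nabla f([x_{k,i}]_D)\big\|^2\le4\Delta+\frac{2\sigma^2L}{nb}\sum_{k<K}\alpha_k^2+\epsilon^2\sum_{k<K}\alpha_k .
$$

*If $d\ge m$, each iteration takes $b+O(\chi\log(dQ))$ one-bit rounds. If $d<m$, the second term of this count is multiplied by $O(\log^2m)$.*

With a constant step size we obtain the rate stated in the abstract.

**Corollary 1.** *Let $\epsilon^2\le L\Delta$. In Theorem 2 take $\alpha_k=1/L$, $K=\lceil L\Delta/\epsilon^2\rceil$ and $b=1+\lfloor\sigma^2/(n\epsilon^2)\rfloor$. Stop at an independent uniform $k\in\{0,\dots,K-1\}$. Then every worker has $\mathbb E\|\nabla f([x_{k,i}]_D)\|^2\le7\epsilon^2$. If $d\ge m$, the number of one-bit rounds is*

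$$
O\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{L\Delta\,\Lambda}{\sqrt{1-\rho}\;\epsilon^2}\right),\qquad \Lambda=\log\frac{2ndS}{\epsilon}.
$$

*The dimension threshold satisfies $m=O(\Lambda+\log\chi)$.*

**Comparison with full precision.** Corollary 1 is within a factor $O(\Lambda)$ of the lower bound quoted in Section 2. With the other problem constants fixed, linear speedup begins after $\tilde O(n/(1-\rho))$ rounds. Bound (1), optimally tuned, gives $O(n^3/(1-\rho)^4)$. On a ring these are $\tilde O(n^3)$ and $O(n^{11})$.

**Bound on the bits.** Message lengths are fixed in advance, so the bit budget holds on every run. Only the averaging rounds carry messages. In Corollary 1, a worker therefore broadcasts $O(d\chi\Lambda L\Delta/\epsilon^2)$ bits in total.

**Bound on the memory.** Update (2) acts on each coordinate separately, so a block is overwritten as soon as its messages arrive. A worker holds one rounded block and one packet of $O(m\log(2\kappa\chi))$ bits per link. It generates the schedule with a stack of $O(R)$ scalars. The minibatch is summed in the gradient buffer, which is no longer needed once averaging starts.

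**Decoding time.** The decoder of Lemma 2 searches at most $8^{|J|}=e^{O(m)}$ candidates. This is polynomial in $dQ\chi$, but with a large exponent. Alternatively, one can use single-coordinate blocks, no checksum and $\kappa=\sqrt{2+m}$. Decoding is then one modulo operation per coordinate, as in [1]. The guarantees remain valid, and communication grows by a factor $O(\log^2m)$ (Appendix D).

## 5 Long-Step Moniqua without Minibatches

Moniqua applies each stochastic gradient as soon as it is drawn. Our averaging routine also improves (1) in that setting. Here we use the remaining assumption of [1].

- **(A5) Bounded gradients.** Every stochastic gradient has $\ell_\infty$ norm at most $G_\infty$.

Let the workers alternate between $\tau$ local single-sample SGD steps and one call to Average. In this section $k$ counts gradient steps.

**Theorem 3.** *Assume (A1)–(A5) and $0<\alpha\le1/L$. Let $\tau=\lceil\chi\log(2nd)\rceil$, let $K$ be a multiple of $\tau$, and set*

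$$
\zeta=\alpha\tau\sqrt d\,G_\infty,\qquad \theta=2\sqrt n\,\zeta,\qquad m=\Big\lceil c_0\log\frac{2ndK\chi}{\alpha L}\Big\rceil .
$$

*If $d\ge m$, the run takes $O(K)$ one-bit rounds, and*

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2\Delta}{\alpha K}+\frac{\alpha L\sigma^2}{n}+O\left(\frac{\alpha^2L^2dG_\infty^2\log^2(2nd)}{1-\rho}\right).
$$

The exponent of $1/(1-\rho)$ is one. In [1] it is two with multi-bit messages and six with one-bit messages.

## 6 Conclusions

With a suitable schedule of step lengths and precisions, modulo-quantized gossip runs at the Chebyshev rate in place. Decentralized SGD then comes within one logarithm of the optimal full-precision rate, using one bit per parameter and no additional memory.

The result is theoretical: the absolute constants are large, and we have run no experiments. The proof uses unbiased rounding and a fixed synchronous network. We leave open whether the factor $\Lambda$, or the extra factor in very small dimension, can be reduced without auxiliary vectors.

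---

# Supplementary Material

## A Overview

Appendix B proves Lemmas 1 and 2 and Proposition 1. Appendix C proves Lemma 3, which is the central step. Appendix D derives Theorem 1, and Appendix E proves the optimization results. Beyond standard facts about smooth functions, we use only Bertrand's postulate and the Azuma–Hoeffding inequality.

## B Step Lengths and Modulo Decoding

**Proof of Lemma 1.** The map $y\mapsto4y(1-y)$ sends $[0,1]$ into itself, so $a_r,F_r\in[0,1]$. The identity $a_r=4^raF_r$ follows by induction.

The numbers $\gamma^\pm$ are positive, and their sum and product both equal $4\gamma$. This gives the factorization and $\gamma^+\le4\gamma$. It also gives $1/\gamma^-+1/\gamma^+=1$, whence $1<\gamma^-\le2\le\gamma^+$. ∎

**Proof of Lemma 2.** At most $2^\nu\binom{3\nu}{\nu}\le16^\nu$ vectors $w\in\mathbb Z^\nu$ satisfy $\|w\|_1\le2\nu$. Choose a prime $p$ with $\nu16^\nu<p\le2\nu16^\nu\le32^\nu$.

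For each nonzero such $w$, the polynomial $\sum_hw_h\beta^{h-1}$ is nonzero over $\mathbb F_p$, because $|w_h|<p$. It has fewer than $\nu$ roots. Hence some $\beta$ is a root of none of these polynomials. For this $\beta$, the checksum is injective on $\{w:\|w\|_1\le\nu\}$.

Write $y=y'+Mw$ with $y'\in[-M/2,M/2)^\nu$ and $w\in\mathbb Z^\nu$. The residues determine $y'$. If $w_h\ne0$, then $|y_h|\ge M|w_h|-M/2\ge M|w_h|/2$. Therefore $\|w\|_1\le2\|y\|_1/M\le\nu$.

Since $M$ is invertible modulo $p$, the decoder knows

$$
\operatorname{chk}(w)=M^{-1}\big(\operatorname{chk}(y)-\operatorname{chk}(y')\big)\bmod p .
$$

It finds $w$ by searching at most $2^\nu\binom{2\nu}{\nu}\le8^\nu$ candidates. ∎

**Proof of Proposition 1.** At $a=1/2$ we have $a_1=1$ and $a_2=0$. The schedule is a concatenation of $2^{r-2}$ trees of level two. Each has $P=1$, and its last step alone contributes $s^2/4$ to its $V$. By (4), these contributions add. ∎

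## C Analysis of the Schedule (Proof of Lemma 3)

All bounds in this appendix hold pointwise for $a\in[0,1]$. A prefix may be empty or complete, and a *proper* prefix is one that is not complete. We repeatedly use the following consequence of (4): a concatenation of pieces with $|P|\le1$ has $|P|\le1$, and its $V$ is at most the sum of theirs.

Put $\phi_r(\gamma)=\max\{1,4^r\gamma a\}$. Then

$$
|1-\gamma^+a_r|\,\phi_r(\gamma^-)\le\phi_{r+1}(\gamma),\qquad \phi_r(\gamma^+)\le\phi_{r+1}(\gamma). \tag{6}
$$

The second inequality holds because $\gamma^+\le4\gamma$. For the first, use $|1-\gamma^+a_r|\le\max\{1,\gamma^+a_r\}$. The left side is then at most the largest of

$$
1,\qquad 4^r\gamma^-a,\qquad \gamma^+a_r,\qquad 4^r\gamma^-\gamma^+a\,a_r .
$$

By Lemma 1, $a_r\le\min\{1,4^ra\}$, $\gamma^\pm\le4\gamma$ and $\gamma^-\gamma^+=4\gamma$. So each of the last three numbers is at most $4^{r+1}\gamma a$.

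### C.1 Lemmas for Filter and Mix

**Lemma 4.** *$\mathrm{Filter}(r,s)$ has fewer than $2^{q+1}$ steps and $P=F_q^2$, where $q=\lceil3r/4\rceil$. Each of its prefixes has $|P|\le1$ and $V\le2^{-r}s^2a^2$.*

*Proof.* The length and the polynomial follow from the definition. Put $s'=16^{-q}s$. By induction using (4) and (6), $\mathrm{Tree}(h,\gamma,s')$ has

$$
V\le2^h(s'a)^2\phi_h(\gamma)^2 .
$$

For $\gamma\le2$, this tree therefore has $|P|\le1$ and $V\le4\cdot32^h(s'a)^2$. For $\gamma=1$ the factor $4$ can be dropped.

By induction on $h$, a proper prefix of any tree of level $h$ is a concatenation of complete trees of distinct levels below $h$, each with parameter at most $2$. Since $4\sum_{h'<h}32^{h'}\le32^h$, every prefix of $\mathrm{Tree}(h,1,s')$ has $|P|\le1$ and $V\le32^h(s'a)^2$.

Every prefix of the filter thus has $|P|\le1$ and

$$
V\le2\sum_{h<q}32^h\,256^{-q}s^2a^2\le8^{-q}s^2a^2\le2^{-r}s^2a^2 .\qquad∎
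$$

**Lemma 5.** *$\mathrm{Mix}(r,\gamma,s)$ satisfies*

$$
|P|\le|1-\gamma a_r|,\qquad V\le(2^{r+1}-1)\,s^2a^2\phi_r(\gamma)^2 .
$$

*If $\gamma\le2$, then $\mathrm{Mix}(r,\gamma,s)\cdot\mathrm{Filter}(r,s)$ has $|P|\le1$ and $V\le9\cdot2^{-r}s^2$.*

*Proof.* The two displayed bounds hold at $r=0$. The bound on $P$ passes from $r$ to $r+1$ by Lemma 1, since $0\le F_q^2\le1$. For $V$, use (4), Lemma 4 and $\hat s\le s$. At level $r+1$ they give

$$
V\le s^2a^2\Big[(1-\gamma^+a_r)^2\big((2^{r+1}-1)\phi_r(\gamma^-)^2+1\big)+(2^{r+1}-1)\phi_r(\gamma^+)^2\Big].
$$

By (6) and $\phi_r\ge1$, this is at most $(2^{r+2}-1)s^2a^2\phi_{r+1}(\gamma)^2$.

Now let $\gamma\le2$, so that $|1-\gamma a_r|\le1$. Lemma 1 gives $aF_q\le4^{-q}$. Since $q\ge3r/4$,

$$
aF_q^2\,\phi_r(\gamma)\le\max\{4^{-q},\,2\cdot4^{r-2q}\}\le2\cdot2^{-r}.
$$

By (4) and Lemma 4, appending the filter yields

$$
V\le2^{r+1}s^2(2\cdot2^{-r})^2+2^{-r}s^2=9\cdot2^{-r}s^2 .\qquad∎
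$$

**Lemma 6.** *Let $s\le1\le\gamma$. The schedule $\mathrm{Mix}(r,\gamma,s)$ has $V\le500$. Each of its proper prefixes has $|P|\le1$ and $V\le519$.*

*Proof.* Let $v_r$ be the supremum of $V$ for complete schedules of level $r$, taken over $a$, $\gamma\ge1$ and $s\le1$. Then $v_0\le1$.

In (5), the first two pieces together have $V\le9\cdot2^{-r}\hat s^2$ by Lemma 5. The third piece has $|P|\le4\gamma$. Since $\gamma\hat s\le2^{r/4}$,

$$
v_{r+1}\le144\cdot2^{-r/2}+v_r .
$$

Hence $v_r\le1+144/(1-2^{-1/2})<500$.

For proper prefixes, we prove by induction that $|P|\le1$ and $V\le501+9\sum_{h<r}2^{-h}$. At level zero the only proper prefix is empty. A proper prefix of (5) has one of three forms.

1. It is a proper prefix of the first Mix. The induction hypothesis applies.
2. It is the first Mix followed by a prefix of the filter. Both pieces have $|P|\le1$, by $\gamma^-\le2$ and Lemma 4. Thus $V\le500+1$.
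3. It is the first Mix and the filter, followed by a proper prefix of the second Mix. Lemma 5 and the induction hypothesis give $|P|\le1$ and $V\le9\cdot2^{-r}+501+9\sum_{h<r}2^{-h}$.

This completes the induction, and $501+18=519$. ∎

### C.2 Proof of Lemma 3

**Parts 1 and 2.** By Lemma 5, the complete pairs $\mathrm{Mix}(r,1,1)\cdot\mathrm{Filter}(r,1)$ have $|P|\le1$, and their values of $V$ sum to at most $18$.

A prefix of Cycle consists of complete pairs and a remainder. The remainder is either a proper prefix of a Mix, or a complete $\mathrm{Mix}(r,1,1)$ followed by a prefix of its filter. In both cases, Lemmas 4–6 give $|P|\le1$ and $V\le519$ for the remainder. This proves part 1.

The whole cycle has $V\le18$. On $\mathcal I$ it also has

$$
|P|\le F_R\le\frac{4^{-R}}{a}\le\frac{1-\rho}{8}\cdot\frac{2}{1-\rho}=\frac14 .
$$

**Part 3.** Let $N_r$ be the length of a Mix of level $r$. Then $N_0=1$ and $N_{r+1}\le2N_r+4\cdot2^{3r/4}$. Therefore

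$$
N_r\le2^r\Big(1+2\sum_{h\ge0}2^{-h/4}\Big)\le14\cdot2^r .
$$

Fix $h<R$ and expand $\mathrm{Mix}(h,1,1)$. It contains $2^{h-r}$ calls to Mix of level $r$. On each level, the mean of $\gamma^{1/4}$ over these calls is at most $3$. This holds at the root, and it passes to the next level because

$$
\frac{(\gamma^-)^{1/4}+(\gamma^+)^{1/4}}2\le\frac{2^{1/4}+\sqrt2\,\gamma^{1/4}}2\qquad\text{and}\qquad\frac{2^{1/4}+3\sqrt2}{2}<3 .
$$

We use the inequality $\max\{0,\log_2y\}\le3y^{1/4}$ for $y>0$. The sum of $\log_2(\gamma_t/s_t)$ over the steps of $\mathrm{Mix}(h,1,1)$ has three sources.

*Replacing $s$ by $\hat s$.* In a call of level $r+1$ with parameter $\gamma$, this adds at most $3\cdot2^{-r/16}\gamma^{1/4}$ to $\log_2(1/s_t)$, since $s\le1$. It affects the $N_{r+1}$ steps of that call. The total over all calls is at most

$$
\sum_{r<h}2^{h-r-1}\cdot14\cdot2^{r+1}\cdot9\cdot2^{-r/16}=O(2^h).
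$$

*Lengths of the level-zero calls.* Their values of $\log_2\gamma_t$ sum to at most $9\cdot2^h$.

*Filters.* A step of $\mathrm{Filter}(r,s)$ has $\gamma_t\le4^q$ and $s_t=16^{-q}s$. It therefore costs at most $6q$ beyond $\log_2(1/s)$, which was counted above. The total is

$$
\sum_{r<h}2^{h-r-1}\cdot O\big(r\,2^{3r/4}\big)=O(2^h).
$$

The trailing $\mathrm{Filter}(h,1)$ adds $O((h+1)2^{3h/4})=O(2^h)$ to both the length and the sum. Summing over $h<R$ gives $O(2^R)=O(\chi)$.

Finally, every parameter $\gamma$ is at most $4^R$, so every $\hat s$ is at least $4^{-R}$. A filter divides $s$ by at most $16^R$. Hence $\gamma_t/s_t\le2^{8R}$. ∎

## D Quantized Averaging (Proof of Theorem 1)

**Cost.** In Algorithm 1, $M\le168\kappa\gamma/s$. A step thus sends at most $13+\log_2\kappa+\log_2(\gamma/s)$ bits per coordinate. Lemma 3(3) gives the bounds on steps and bits. The number of rounds is at most $T$ plus the number of bits divided by $d$, which is $O(\chi C\log(2\kappa))$. When $d\ge m$, we have $\kappa\le\sqrt3$.

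**An ideal process.** Consider the process that uses the same random numbers but always receives the correct differences $z_j-z_i$. It obeys (3) and preserves $\bar x$. We first bound this process, and then show that the algorithm coincides with it.

After $c$ complete cycles, the executed schedule has $|P|\le4^{-c}$ and $V\le96\theta_c^2$ on $\mathcal I$. This follows by induction from (4) and Lemma 3(2), since

$$
\frac{96\theta_c^2}{16}+18\theta_c^2=96\theta_{c+1}^2 .
$$

Fix $t\in\{0,\dots,T\}$, and let $c$ be the number of cycles completed in the first $t$ steps. By Lemma 3(1), the polynomials $P_t,V_t$ of these steps satisfy

$$
|P_t|\le4^{-c},\qquad V_t\le633\,\theta_c^2\qquad\text{on }\mathcal I .
$$

Fix a worker $i$ and put $v=e_i-\mathbf 1/n$. Then $v\perp\mathbf 1$ and $\|v\|\le1$. Write $(\gamma_l,s_l)$ for the executed steps, including their scale factors. Unrolling (3) gives

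$$
x_{t,i}-\bar x=(X_0-\bar x\mathbf 1^\top)P_t(A)v-\xi,
$$

where

$$
\xi=\sum_{l\le t}s_lU_ly_l,\qquad y_l=A\prod_{l<l'\le t}(I-\gamma_{l'}A)\,v .
$$

The first term has Euclidean norm at most $4^{-c}\theta\le\theta_c$. The vectors $y_l$ are deterministic, and

$$
\sum_ls_l^2\|y_l\|^2=v^\top V_t(A)v\le633\,\theta_c^2 .
$$

**Concentration.** We use the Azuma–Hoeffding inequality in the following form. Suppose that martingale differences lie, conditionally on the past, in intervals of deterministic lengths $\ell_1,\ell_2,\dots$. Then their sum exceeds $\lambda>0$ with probability at most $\exp(-2\lambda^2/\sum_h\ell_h^2)$.

Fix a block $J$ and a sign vector $\omega\in\{\pm1\}^J$. Reveal the entries of the matrices $U_l$ one at a time, in order of $l$. Then $\langle\omega,\xi_J\rangle$ is such a sum, with $\sum_h\ell_h^2\le633|J|\theta_c^2$. Since $|J|\ge\min\{d,m\}$, we have $\kappa^2|J|\ge|J|+m$. Hence

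$$
\Pr\big[\langle\omega,\xi_J\rangle>19\kappa|J|\theta_c\big]\le\exp\Big(-\tfrac{722}{633}\kappa^2|J|\Big)\le e^{-|J|-m}.
$$

Take a union bound over the $2^{|J|}$ sign vectors, and then over blocks, workers and times. With probability at least $1-nd(T+1)e^{-m}$,

$$
\|(x_{t,i}-\bar x)_J\|_1\le20\kappa|J|\theta_c\qquad\text{for all }t,i,J. \tag{7}
$$

**Correct decoding.** Assume (7), and consider a step $(\gamma,s\theta_c)$. In the ideal process, every pair of neighbors satisfies

$$
\|(z_j-z_i)_J\|_1<\frac{\gamma}{s\theta_c}\cdot40\kappa|J|\theta_c+2|J|\le\frac{42\kappa\gamma}{s}|J|\le\frac{|J|M}2 . \tag{8}
$$

By Lemma 2 and induction on $t$, the algorithm decodes every difference correctly and coincides with the ideal process. Summing (7) over the blocks at $t=T$ gives

$$
\|x_{T,i}-\bar x\|\le20\kappa d\,2^{-C}\theta\le\zeta .\qquad∎
$$

**The variant without a checksum.** With $|J|=1$ and $\kappa=\sqrt{2+m}$, the inequality $\kappa^2|J|\ge|J|+m$ still holds. So do (7) and (8). Inequality (8) now says that each coordinate of $z_j-z_i$ has absolute value below $M/2$. The centered residue therefore recovers it. The round count $O(\chi C\log(2\kappa))$ holds with the new $\kappa$.

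## E Convergence (Proofs of Theorems 2 and 3)

### E.1 A descent lemma

Write $\bar g_k=\frac1n\sum_ig_{k,i}$.

**Lemma 7.** *Assume (A1), (A3), (A4) and $\alpha_k\le1/L$. Let $\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$ be events such that $\mathcal G_k$ is determined before the gradients $g_{k,i}$ are drawn. Suppose that $\max_i\|x_{k,i}-\bar x_k\|\le\eta$ on $\mathcal G_k$, and that $\bar x_{k+1}=\bar x_k-\alpha_k\bar g_k$ on $\mathcal G_{k+1}$. With the notation $\mathbb E_k[Y]=\mathbb E[Y\mathbf 1_{\mathcal G_k}]$,*

$$
\sum_{k<K}\alpha_k\mathbb E_k\|\nabla f(\bar x_k)\|^2\le2\Delta+\frac{L\sigma^2}{nb}\sum_{k<K}\alpha_k^2+L^2\eta^2\sum_{k<K}\alpha_k . \tag{9}
$$

*Proof.* Given the past, $\bar g_k$ has mean $\mu_k=\frac1n\sum_i\nabla f_i(x_{k,i})$ and variance at most $\sigma^2/(nb)$. On $\mathcal G_k$ we have $\|\mu_k-\nabla f(\bar x_k)\|\le L\eta$. On this event, smoothness gives

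$$
\begin{aligned}
\mathbb E[f(\bar x_k-\alpha_k\bar g_k)\mid\text{past}]
&\le f(\bar x_k)-\alpha_k\langle\nabla f(\bar x_k),\mu_k\rangle+\frac{L\alpha_k^2}2\Big(\|\mu_k\|^2+\frac{\sigma^2}{nb}\Big)\\
&\le f(\bar x_k)-\frac{\alpha_k}2\|\nabla f(\bar x_k)\|^2+\frac{\alpha_kL^2\eta^2}2+\frac{L\alpha_k^2\sigma^2}{2nb}.
\end{aligned}
$$

The second line uses $2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|y-z\|^2$ and $L\alpha_k\le1$. Since $f\ge f^*$ and $\mathcal G_{k+1}\subseteq\mathcal G_k$,

$$
\mathbb E_{k+1}[f(\bar x_{k+1})-f^*]\le\mathbb E_k[f(\bar x_k-\alpha_k\bar g_k)-f^*].
$$

Combine the two bounds and sum over $k$. ∎

### E.2 Proof of Theorem 2

**Cost.** We have $\theta/\zeta=8Q^3$ and $\kappa\le\sqrt{2+m}$. The round counts follow from the bound $O(\chi C\log(2\kappa))$ of Appendix D.

Also $T=O(\chi\log(mdQ))$, $n\le Q$ and $Q\ge6$. So, for a large enough absolute constant $c_0$,

$$
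nd(T+1)e^{-m}\le Q^{-4}. \tag{10}
$$

**The good event.** Call an execution of Average *successful* if it preserves the mean and leaves every worker within $\zeta$ of it. Let $\mathcal G_k$ be the event that the first $k$ executions are successful. Lemma 7 applies with $\eta=\zeta$, and the right side of (9) is at most $2KS^2/L$.

**Size of the iterates.** On $\mathcal G_k$ we have $\bar x_k=-\sum_{t<k}\alpha_t\bar g_t$. On $\mathcal G_t$, the conditional second moment of $\bar g_t$ is at most

$$
2\|\nabla f(\bar x_t)\|^2+2L^2\zeta^2+\sigma^2\le2\|\nabla f(\bar x_t)\|^2+S^2 .
$$

By Cauchy–Schwarz and (9),

$$
\mathbb E_k\|\bar x_k\|^2\le K\sum_{t<k}\alpha_t^2\,\mathbb E_t\|\bar g_t\|^2\le\frac{5K^2S^2}{L^2}.
$$

Consequently,

$$
\mathbb E_k\|x_{k,i}\|^2\le\frac{10K^2S^2}{L^2}+2\zeta^2\le\frac{11K^2S^2}{L^2}. \tag{11}
$$

**Probability of failure.** In iteration $k$, the input to Average is $y_i=x_{k,i}-\alpha_kg_{k,i}$. By smoothness,

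$$
\|y_i\|\le2\|x_{k,i}\|+\frac{\|\nabla f_i(0)\|}L+\frac{\|g_{k,i}-\nabla f_i(x_{k,i})\|}L .
$$

Since $\|\nabla f(0)\|^2\le2L\Delta$, we have $\frac1n\sum_i\|\nabla f_i(0)\|^2\le2L\Delta+\varsigma_0^2$. Together with (11), this gives

$$
\mathbb E_k\sum_i\|y_i-\bar y\|^2\le\mathbb E_k\sum_i\|y_i\|^2\le\frac{3n(44K^2S^2+2S^2)}{L^2}\le\frac{4Q^2\epsilon^2}{L^2}=\frac{\theta^2}{Q^4}.
$$

By Markov's inequality, the probability that $\mathcal G_k$ holds and the input condition of Theorem 1 fails is at most $Q^{-4}$. When the input condition holds, apply Theorem 1 conditionally on the input and use (10). It follows that $\Pr(\mathcal G_k\setminus\mathcal G_{k+1})\le2Q^{-4}$, and therefore $\Pr(\mathcal G_k^c)\le2KQ^{-4}$.

**The reported point.** We split $\mathbb E\|\nabla f([x_{k,i}]_D)\|^2$ over three events.

1. On $\mathcal G_k\cap\{\|x_{k,i}\|\le D\}$, the report is $x_{k,i}$. The contribution is at most $2\,\mathbb E_k\|\nabla f(\bar x_k)\|^2+2L^2\zeta^2$.

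2. On $\mathcal G_k\cap\{\|x_{k,i}\|>D\}$, the report is $0$. By (11) and Markov's inequality, the contribution is at most
$$
2S^2\cdot\frac{11K^2S^2}{L^2D^2}\le\frac{\epsilon^2}4 .
$$

3. On $\mathcal G_k^c$, the gradient at the report has norm at most $\sqrt2S+LD\le12KS^2/\epsilon$. The contribution is at most
$$
\frac{2K}{Q^4}\cdot\frac{144K^2S^4}{\epsilon^2}\le\frac{\epsilon^2}4 .
$$

Multiply by $\alpha_k$, sum over $k$, and apply (9). The coefficient of $\sum_k\alpha_k$ is at most $4L^2\zeta^2+\epsilon^2/2\le\epsilon^2$. ∎

### E.3 Proof of Corollary 1

Divide the bound of Theorem 2 by $\sum_k\alpha_k=K/L$. This gives

$$
\frac{4L\Delta}{K}+\frac{2\sigma^2}{nb}+\epsilon^2\le7\epsilon^2 .
$$

Since $K\le2L\Delta/\epsilon^2\le2S^2/\epsilon^2$, we have $\log(dQ)=O(\Lambda)$. Thus $m=O(\Lambda+\log\chi)$, and the number of rounds is at most $K(b+O(\chi\Lambda))$. This is the stated bound. ∎

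### E.4 Proof of Theorem 3

Here $\theta/\zeta=2\sqrt n$. By Theorem 1, each call to Average takes $O(\chi\log(2nd))=O(\tau)$ rounds. The whole run therefore takes $O(K)$ rounds.

Let $\mathcal G_k$ be the event that all calls before gradient step $k$ are successful. Consider a period all of whose preceding calls were successful, and let $x^\circ$ be the mean at its start. Every worker starts within $\zeta$ of $x^\circ$. By (A5), each worker and the mean move by at most $\alpha\tau\sqrt d\,G_\infty=\zeta$ during the local steps.

Hence every worker stays within $2\zeta$ of $x^\circ$ and within $3\zeta$ of the current mean. The input to the next call satisfies

$$
\sum_i\|y_i-\bar y\|^2\le\sum_i\|y_i-x^\circ\|^2\le4n\zeta^2=\theta^2 .
$$

By Theorem 1, for $c_0$ large enough, $\Pr(\mathcal G_k^c)\le Knd(T+1)e^{-m}\le\alpha^2L^2$.

Apply Lemma 7 with $b=1$ and $\eta=3\zeta$. Off $\mathcal G_k$, use $\|\nabla f\|^2\le dG_\infty^2$, which follows from (A3) and (A5). We obtain

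$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2\Delta}{\alpha K}+\frac{\alpha L\sigma^2}n+(9\tau^2+1)\,\alpha^2L^2dG_\infty^2 .
$$

Since $\tau^2=O(\log^2(2nd)/(1-\rho))$, the theorem follows. ∎
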